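# Does Efficient Compression Imply Efficient Prediction? Matching Any Code Length in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum description length (MDL) principle reads a short code for the labels of a dataset as evidence that something has been learned. A prequential code displays its predictor. For a general code, however, the predictor is a sum over exponentially many label sequences. We show that this sum can be avoided. Given only the length function of any lossless code for $n$ labels given their inputs, a polynomial-time learner attains log loss at most the code length per label plus $\gamma$. It uses $O(n\log(K/\gamma))$ examples, where $K$ is the number of classes. The code length enters with coefficient exactly one, and the bound holds for the leave-one-out loss on every individual dataset. Consequently, every efficient family of codes has an efficient prequential counterpart with the same regret up to logarithmic factors, and fast agnostic rates can be obtained from the values of maximum likelihood fits alone. We also establish two limits: $n-1$ examples are necessary, and under the RSA assumption efficient compression does not imply efficient prediction when the label set is exponentially large.

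## 1 Introduction

A basic tenet of MDL is that compressing data and learning from data are the same task [8, 12]. Yang et al. [26] recently examined this tenet for neural networks. In their protocol the inputs are known to both parties and only the labels are transmitted. They propose the regret of the prequential code as a measure of complexity and find that it closely follows the generalization gap. Their bounds are transductive and pay the logarithm of the number of train–test splits. They leave a population-risk statement open.

Two classical routes lead from a code to a predictor. First, if the code describes a hypothesis, Occam's razor [4] and the PAC-MDL bound [3] control the error of that hypothesis. A code for labels given inputs need not describe one, since its decoder may be meaningless on any other inputs. Second, every code defines a distribution on label sequences, and its conditionals predict as well as the code compresses [1, 27]. Computing these conditionals requires summing over all continuations.

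The identification of compression with prediction therefore rests on an exponential-time step. We ask whether it survives when both sides must be efficient. The leading constant is essential here. With noisy labels, the code length grows linearly in $n$, while the regret may be only logarithmic. Losing even a factor $1.01$ in the code length would erase the quantity that MDL is about.

Our answer is positive. For every code $L$ on $n$ labels and every distribution, a learner that only evaluates $L$, polynomially many times, achieves

$$
\mathbb E[\text{test log loss}]\le \frac{\mathbb E L}{n}+\gamma
\qquad\text{from } O\big(n\log(K/\gamma)\big)\text{ examples.}
$$

**Contributions.**

- We prove this inequality in a form that involves no distribution: on every dataset, the learner's leave-one-out loss is at most the compression rate on subsamples plus $\gamma$ (Section 4).
- We deduce population-risk bounds and fast agnostic rates. We also show that, up to logarithmic factors, prequential coding achieves any regret that an efficient family of codes achieves (Section 5).
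- We show that the sample size is optimal up to the logarithmic factor, and that the running time cannot be polynomial in $\log K$ under the RSA assumption (Section 6).

**Related work.** Three lines of work are closest. First, Blier and Ollivier [2] found empirically that prequential codes for neural networks are much shorter than the alternatives they tried. Conversely, compressors are often used as predictors by appending each candidate label and comparing lengths [9, 15]. Section 3 shows that this rule can fail completely.

Second, Vadhan and Zheng [25] characterized pseudoentropy by hardness of prediction under log loss; see also [13]. Combined with a hybrid argument, their theorem already gives the qualitative implication from efficient compression to efficient prediction for small label sets. That route uses a number of examples polynomial in $n$ and $1/\gamma$. Our sample size is linear in $n$ and logarithmic in $1/\gamma$, which is what allows the regret to be preserved.

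Third, for classification error, Vadhan [24] and Kothari and Livni [16] turn tests into learners by a hybrid argument followed by boosting. The latter use $O(n^3/\gamma^2)$ examples for a test on $n$ examples. Daskalakis and Golowich [7] learn from a yes/no consistency oracle with sample size cubic in the VC dimension. See [11] for a recent account of compression and efficient learning.

Our construction borrows the hybrid argument [28], random playouts [6, 18] and bagging [5]. Its analysis uses bits-back accounting [14] and the selector variables of conditional mutual information [23]. The new point is that the bits-back refund of the hybrid pays exactly for the overfitting of the bagged predictor.

**Organization.** Section 2 fixes the setting, and Section 3 rules out two shortcuts. Section 4 gives the learner and the main theorem. Section 5 derives its consequences, and Section 6 proves the limits. All proofs are in Appendix A.

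## 2 Preliminary: Label Codes and Prequential Regret

An example is a pair $z=(x,y)$, with $x$ in an arbitrary input space and $y$ in a set $\mathcal Y$ of size $K\ge2$. Logarithms are natural. Functions are measurable whenever they are integrated.

**Definition 2.1 (Label code).** A *label code* of block length $n$ is a function $L$ from sequences of $n$ examples to $[0,\infty)$ such that

$$
\sum_{y^n\in\mathcal Y^n}e^{-L(x^n,y^n)}\le1\qquad\text{for every }x^n. \tag{1}
$$

Its *sensitivity* is the supremum of the change in $L$ when a single label is altered.

By Kraft's inequality, the length of any prefix code for the labels given the inputs satisfies (1). Replacing $L$ by $\log2+\min\{L,n\log K\}$ preserves (1). Thus, at a cost of one bit, the sensitivity can always be taken to be at most $n\log K$. We access $L$ through an oracle and count arithmetic operations at unit cost.

**Definition 2.2 (Subsample length and leave-one-out loss).** Let $D=(z_1,\dots,z_N)$ be a dataset. We write $\bar L_n(D)$ for the average of $L(z_{j_1},\dots,z_{j_n})$ over all ordered tuples of distinct indices. For a learner that maps a training set $S$ to a conditional distribution $\hat q_S$, let

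$$
\mathrm{LOO}(D)=\frac1N\sum_{j=1}^N\mathbb E\big[-\log\hat q_{D\setminus j}(y_j\mid x_j)\big],
$$

where the expectation is over the learner's internal randomness.

**Definition 2.3 (Prequential regret).** The prequential code length of a learner on $D$ is

$$
L_{\rm preq}=\sum_{j=1}^N-\log\hat q_{z_1,\dots,z_{j-1}}(y_j\mid x_j).
$$

Let $Q$ be a reference model, such as a network trained on all of $D$, and put $\hat L=\sum_j-\log Q(y_j\mid x_j)$. The *regret* is $L_{\rm preq}-\hat L$.

For a distribution $P$ on examples, the risk of a predictor is $\mathcal R(q)=\mathbb E_P[-\log q(Y\mid X)]$. Our benchmark is the classical exponential-time learner. It places the test input at a random position $t$, fills the other positions with $n-1$ training examples, and predicts with the conditional of $y_t$ given $y^{t-1}$ under the normalized $e^{-L}$. By the chain rule, its expected risk is at most $\mathbb EL/n$.

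## 3 Two Shortcuts That Fail

**Keeping the trained model.** Suppose that the inputs have no atoms and every label is $0$. On every proper prefix of the training set, let the training algorithm return the constant predictor $0$. On the full set, let it return the predictor that says $0$ on the training inputs and $1$ elsewhere. Then $L_{\rm preq}=\hat L=0$, while the final model has test error one.

This example satisfies the interpolation-genericity condition of [26] with equality. A population bound in terms of code length must therefore either restrict the training algorithm further or change the predictor. We change the predictor.

**Appending the candidate label.** Again let all labels be $0$, with $K=2$ and $n\ge2$. Define a code by

$$
L=\begin{cases}\log(2n^2)&\text{if all labels are }0,\\ \log(2n)&\text{if exactly one label is }1,\\ (n+2)\log2&\text{otherwise.}\end{cases}
$$

It satisfies (1), and its length per label on the data tends to zero. Now append a test input to $n-1$ training examples, and weight each candidate label by $e^{-L}$. The wrong label receives probability $n/(n+1)$.

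The failure comes from unused capacity: the code has room for one exception. Once a single label in the context is deliberately flipped, the same rule predicts almost perfectly. Our learner uses up such capacity systematically.

## 4 From Code Length to Prediction

**Setup.** Arrange $Mn$ training examples in a table $(A_{t,i})$ with $n$ rows and $M$ columns. For a sequence $w$ of $t$ examples, define

$$
V_t(w)=\frac1{M^{n-t}}\sum_{i_{t+1},\dots,i_n}L\big(w,A_{t+1,i_{t+1}},\dots,A_{n,i_n}\big). \tag{2}
$$

This is the mean code length when $w$ is completed with one real example from each later row. For $w$ of length $t-1$, put

$$
q_t(y\mid x;w)=\frac{\exp\{-V_t(w,(x,y))\}}{\sum_{y'}\exp\{-V_t(w,(x,y'))\}}. \tag{3}
$$

Equation (2) averages code *lengths*, which is easy to do by sampling. The classical learner has to average *probabilities*.

**The sweep.** We build a synthetic sequence $W=(W_1,\dots,W_n)$. For $t=1,\dots,n$:

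1. Draw $J_t$ uniformly from $\{1,\dots,M\}$, and let $\tilde X_t$ be the input of $A_{t,J_t}$.
2. Draw $\tilde Y_t\sim q_t(\cdot\mid\tilde X_t;W_{<t})$, and set $W_t=(\tilde X_t,\tilde Y_t)$.

**The learner.** Given a training set $S$ and $0<\gamma\le1$, put $\epsilon=\gamma/4$. The *ideal predictor* is

$$
\bar q_S(y\mid x)=(1-\epsilon)\,\mathbb E\big[q_t(y\mid x;W_{<t})\big]+\frac\epsilon K. \tag{4}
$$

The expectation is over a table drawn uniformly without replacement from $S$, over the sweep, and over a uniform $t\in\{1,\dots,n\}$. The learner $\hat q_S$ approximates (2) and (4) by sampling, as specified in Step 5 of Appendix A.1.

**Theorem 4.1 (Any code length can be matched).** *Let $L$ be a label code of block length $n$ with sensitivity at most $\beta$, where $\beta\ge1$. Let $0<\gamma\le1$, and set*

$$
B=\max\big\{2,\ \log K+\min\{\beta,\log(4/\gamma)\}\big\}.
$$

*Run the learner with any integer $M\ge1+4B$. It makes $O(K^2n^2\beta^2/\gamma^2)$ calls to $L$ per prediction, and its remaining work is polynomial. For every dataset $D$ of $N\ge2Mn$ examples,*

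$$
\mathrm{LOO}(D)\le\frac{\bar L_n(D)}n+\gamma. \tag{5}
$$

With the smallest $M$, the condition $N\ge10Bn$ suffices. Thus $10\,n\log(4K/\gamma)$ examples are always enough. For bounded $\beta$ and $K$, the number of examples is $O(n)$, however small $\gamma$ is.

The proof has three parts.

*The refund.* The hybrid from real to synthetic examples telescopes. On the examples in the table, the predictors $q_1,\dots,q_n$ have total mean loss exactly $\bar L-\kappa$. Here $\bar L$ is the mean code length of real examples, and $\kappa$ is the mean code length of $W$ minus the entropy used to generate its labels.

*The leak.* This is an in-sample loss, because the synthetic prefix depends on the rows it is used to predict. By (1), the information that the synthetic labels carry about the table is at most the same quantity $\kappa$. That information is shared among $M-1$ examples in each row.

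*The exchange rate.* Usual information bounds convert a leak $I$ into a generalization gap of order $\sqrt I$, which a refund linear in $I$ cannot cover. Averaging probabilities in (4) makes the cost linear.

**Lemma 4.2.** *Let $U$ be a fair bit and $\Omega$ a finitely valued random variable. If $B\ge2$ and $e^{-B}\le f\le1$, then*

$$
-\log\mathbb E[f(\Omega)\mid U=0]\le\mathbb E[-\log f(\Omega)\mid U=1]+4B\,I(U;\Omega).
$$

Together, the three parts bound the out-of-sample loss by $\bar L-\kappa+4B\kappa/(M-1)\le\bar L$, apart from smoothing and sampling.

**Remark 4.3.** The learner only compares code lengths of sequences with the same inputs. An oracle for $L(x^n,y^n)+c(x^n)$ is therefore sufficient, whatever the function $c$. In particular, normalizing constants never have to be computed.

## 5 Generalization and Prequential Regret

### 5.1 Population risk

**Corollary 5.1.** *In the setting of Theorem 4.1, let $S$ consist of at least $2Mn-1$ independent examples from any distribution $P$. Then*

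$$
\mathbb E\,\mathcal R(\hat q_S)\le\frac1n\,\mathbb E_{P^n}L+\gamma.
$$

This is a population bound of the kind sought in [26], with no charge for the train–test split. By Section 3, the change of predictor is unavoidable. If the code has regret at most $R$ against a fixed model, the learner's excess risk over that model is at most $R/n+\gamma$. The model need not be correct.

We apply this to normalized maximum likelihood. For a class $\mathcal F$ of conditional distributions, define

$$
F^*(z^n)=\inf_{f\in\mathcal F}\sum_i-\log f(y_i\mid x_i),\qquad
\mathcal S(x^n)=\sum_{y^n}e^{-F^*(x^n,y^n)}.
$$

The quantity $\log\mathcal S(x^n)$ is the minimax regret on the inputs $x^n$ [22].

**Corollary 5.2 (Fast rates from likelihood values).** *Let $\mathcal F$ contain the uniform predictor, and suppose that an oracle evaluates a function $F$ with $F^*\le F\le F^*+1$. With $O(n\log(Kn))$ examples and polynomially many oracle calls, the learner satisfies, for every $P$,*

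$$
\mathbb E\,\mathcal R(\hat q)-\inf_{f\in\mathcal F}\mathcal R(f)\le\frac{\mathbb E\log\mathcal S(X^n)+2}{n}.
$$

*If every $f\in\mathcal F$ is bounded below by $e^{-c}$, then $O((c+1)n)$ examples suffice.*

The oracle need not return a fitted model, and $\mathcal F$ need not be convex.

**Remark 5.3.** For binary logistic regression in $\mathbb R^d$ with rational inputs, Corollary 5.2 gives excess risk $O(d\log^2m/m)$ from $m$ examples in polynomial time. No bound on the norm of the inputs or of the comparator is needed. Earlier fast rates include those of [10], which depend logarithmically on these norms, and the norm-free statistical bounds of [17].

### 5.2 Prequential codes are complete

The next theorem supports the choice of the prequential code in [2, 26]. If any efficient method compresses subsamples nearly as well as a given model does, then so does an efficient prequential code on the whole dataset.

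**Theorem 5.4.** *Let $(L_n)_{n\ge1}$ be label codes that are computable in polynomial time and have polynomially bounded sensitivity. Fix $N$, and put $M=1+\lceil4\log(4KN)\rceil$. There is a polynomial-time learner with the following property. For every dataset $D$ of size $N$, presented in uniformly random order, and every reference model $Q$ with $\hat L<\infty$,*

$$
\mathbb E[L_{\rm preq}]-\hat L\le1+2M\log K+2M\sum_{1\le n\le N/(2M)}\frac{\max\{R_n,0\}}n, \tag{6}
$$

*where $R_n=\bar L_n(D)-\frac nN\hat L$ is the mean regret of $L_n$ against $Q$ on subsamples of size $n$.*

If $R_n\le R$ for all $n$, with $R\ge0$, the right side is $O(\log(KN)(\log K+R\log N))$. The reference model may depend on all of $D$, and the learner does not need to know it.

## 6 Limits of the Implication

The sample size cannot be substantially reduced, even with unlimited computation.

**Proposition 6.1.** *For every $n\ge2$, there are a family of distributions with binary labels and a code with polynomial-time encoder and decoder such that:*

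1. *under every distribution in the family, $n$ labels have expected code length at most two bits;*
2. *every learner given at most $n-2$ examples has expected risk at least $0.99\log2$ under some distribution in the family.*

Our running time is polynomial in $K$. This is suitable for classes or tokens, but not for labels that are long strings. For such labels the implication fails.

We use the following form of the RSA assumption. Let $r$ be a random $k$-bit RSA modulus, $e$ a random $(k+1)$-bit prime, and $v$ a uniform element of $\mathbb Z_r^*$. Then no probabilistic polynomial-time algorithm computes $v^{1/e}\bmod r$ with non-negligible probability.

**Theorem 6.2 (Compression without prediction).** *Under this assumption, there are a code with polynomial-time encoder and decoder, and a randomly chosen distribution $P$ with labels in $\{0,1\}^k$, such that:*

1. *for every $n$, the labels of $n$ examples from $P$ are always encoded in $k+1$ bits;*
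2. *every learner running in time polynomial in $k$ predicts a fresh label with negligible probability, taken over $P$, the examples and its own randomness.*

The construction applies Shamir's root sequence and his method of combining roots [20]. Proposition 6.1 uses his secret sharing scheme [19].

**Remark 6.3.** The obstacle in Theorem 6.2 is finding a candidate label. Suppose each example comes with a short list of distinct candidates that contains its label. The restriction of $L$ to these lists still satisfies (1), so Theorem 4.1 applies with $K$ equal to the list size.

## 7 Conclusion

For label sets of polynomial size, efficient compression implies efficient prediction at the same rate, from nearly the same amount of data. The conversion keeps the coefficient of the code length equal to one, so it preserves regret and fast rates. For exponentially large label sets, the implication fails under the RSA assumption.

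**Limitations and future work.** For codes of large sensitivity, we do not know whether the factor $\log(K/\gamma)$ is necessary in polynomial time. The risk bounds hold in expectation, and they concern a derived predictor rather than the originally trained network. The number of oracle calls is a large polynomial, and we have not evaluated the learner experimentally.

## References

[1] A. R. Barron. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*, 1987.

[2] L. Blier and Y. Ollivier. The description length of deep learning models. NeurIPS, 2018.

[3] A. Blum and J. Langford. PAC-MDL bounds. COLT, 2003.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 1987.

[5] L. Breiman. Bagging predictors. *Machine Learning*, 1996.

[6] N. Cesa-Bianchi and O. Shamir. Efficient online learning via randomized rounding. NeurIPS, 2011.

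[7] C. Daskalakis and N. Golowich. Is efficient PAC learning possible with an oracle that responds "yes" or "no"? COLT, 2024.

[8] A. P. Dawid. Statistical theory: the prequential approach. *Journal of the Royal Statistical Society A*, 1984.

[9] G. Delétang et al. Language modeling is compression. ICLR, 2024.

[10] D. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: the importance of being improper. COLT, 2018.

[11] H. Goldberg, M. Nanashima, and I. C. Oliveira. Learning, compression, and meta-complexity. arXiv:2610.16535, 2026.

[12] P. Grünwald. *The Minimum Description Length Principle*. MIT Press, 2007.

[13] I. Haitner, N. Mazor, and J. Silbak. Incompressibility and next-block pseudoentropy. ITCS, 2023.

[14] G. Hinton and D. van Camp. Keeping the neural networks simple by minimizing the description length of the weights. COLT, 1993.

[15] J. Hurwitz, E. Raff, and C. K. Nicholas. An introduction to compression-based machine learning. arXiv:2609.21309, 2026.

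[16] P. K. Kothari and R. Livni. Agnostic learning by refuting. ITCS, 2018.

[17] J. Qian, A. Rakhlin, and N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. Preprint, 2024.

[18] A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: from value to algorithms. NeurIPS, 2012.

[19] A. Shamir. How to share a secret. *Communications of the ACM*, 1979.

[20] A. Shamir. On the generation of cryptographically strong pseudorandom sequences. *ACM Transactions on Computer Systems*, 1983.

[21] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[22] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.

[23] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

[24] S. Vadhan. On learning vs. refutation. COLT, 2017.

[25] S. Vadhan and C. J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. STOC, 2012.

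[26] L. Yang, J. Shi, N. Pu, D. M. Pelt, M. van Leeuwen, Z. Li, and S. Yu. Does compression imply generalization? A minimum description length perspective. arXiv:2610.21376, 2026.

[27] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

[28] A. C. Yao. Theory and applications of trapdoor functions. FOCS, 1982.

## A Proofs

### A.1 Proof of Theorem 4.1

In Steps 1–3, fix $2Mn$ examples $z_{t,i,b}$, indexed by $t\le n$, $i\le M$ and $b\in\{0,1\}$. Draw independent fair bits $U_{t,i}$, set $A_{t,i}=z_{t,i,U_{t,i}}$, and run the sweep on this table. All random variables below take finitely many values.

Write $U_t$ for the bits of row $t$ and $U_{>t}$ for those of the later rows. Let

$$
\Omega_t=(W_{<t},U_{>t}).
$$

By (2) and (3), $\Omega_t$ determines the function $q_t(\cdot\mid\cdot\,;W_{<t})$. We abbreviate its value at $z=(x,y)$ to $q_t(z)$. Let $\bar L$ be the average of $L$ over the $(2M)^n$ sequences that take one of the examples $z_{t,i,b}$ from each row. Finally, put

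$$
\kappa=\mathbb EL(W)-H(\tilde Y\mid U,J).
$$

*Step 1: The in-sample identity.* The examples $A_{t,J_t}$ and $W_t$ have the same input. Hence (3) gives

$$
-\log q_t(A_{t,J_t})=V_t(W_{<t},A_{t,J_t})-V_t(W_{\le t})-\log q_t(W_t). \tag{7}
$$

The index $J_t$ is uniform and independent of $(U,W_{<t})$. By (2), the first term on the right therefore has expectation $\mathbb EV_{t-1}(W_{<t})$. By the definition of the sweep, the last term has expectation $H(\tilde Y_t\mid\tilde Y_{<t},U,J)$.

Take expectations in (7) and sum over $t$. The terms in $V$ telescope, with $\mathbb EV_0=\bar L$ and $V_n=L$. We obtain

$$
\frac1M\sum_{t,i}\mathbb E[-\log q_t(A_{t,i})]=\bar L-\kappa. \tag{8}
$$

*Step 2: The refund bounds the leak.* Let $C=(J,(U_{t,J_t})_{t\le n})$. This variable determines all inputs of $W$. By (1) and Gibbs' inequality, $\mathbb EL(W)\ge H(\tilde Y\mid C)$. Consequently,

$$
\kappa\ge I(U;\tilde Y\mid C)
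=\sum_tI(U_t;\tilde Y\mid C,U_{>t})
\ge\sum_{t,i}I(U_{t,i};\tilde Y\mid C,U_{>t}). \tag{9}
$$

The equality is the chain rule, applied from the last row to the first. The final inequality holds because the bits of row $t$ are independent given $(C,U_{>t})$.

Fix $t$, $i$ and an index $j\ne i$. Given $J_t=j$, the bit $U_{t,i}$ is independent of $(C,U_{>t})$. Moreover, $\Omega_t$ is a function of $(\tilde Y,C,U_{>t})$. Therefore

$$
\begin{aligned}
I(U_{t,i};\tilde Y\mid C,U_{>t},J_t=j)
&=I(U_{t,i};\tilde Y,C,U_{>t}\mid J_t=j)\\
&\ge I(U_{t,i};\Omega_t\mid J_t=j)\\
&=I(U_{t,i};\Omega_t).
\end{aligned}
$$

The last equality uses that $(U,\Omega_t)$ is independent of $J_t$. The event $J_t\ne i$ has probability $(M-1)/M$, so (9) yields

$$
\frac1M\sum_{t,i}I(U_{t,i};\Omega_t)\le\frac\kappa{M-1}. \tag{10}
$$

In particular, $\kappa\ge0$.

*Step 3: Leaving an example out.* Define

$$
f_{t,i,b}=(1-\epsilon)\,q_t(z_{t,i,b})+\epsilon/K,
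$$

which is a function of $\Omega_t$. The sensitivity bound gives $q_t\ge e^{-\beta}/K$. Hence

$$
e^{-B}\le\max\{\epsilon,e^{-\beta}\}/K\le f_{t,i,b}\le1.
$$

Apply Lemma 4.2, exchanging the two values of the bit if necessary, and use $f_{t,i,b}\ge(1-\epsilon)q_t(z_{t,i,b})$. This gives

$$
-\log\mathbb E[f_{t,i,b}\mid U_{t,i}=1-b]
\le\mathbb E[-\log q_t(A_{t,i})\mid U_{t,i}=b]
+\log\frac1{1-\epsilon}+4B\,I(U_{t,i};\Omega_t).
$$

Average over $(t,i,b)$, and substitute (8) and (10). Since $M-1\ge4B$ and $\log\frac1{1-\epsilon}\le2\epsilon$,

$$
\frac1{2Mn}\sum_{t,i,b}-\log\mathbb E[f_{t,i,b}\mid U_{t,i}=1-b]
\le\frac1n\Big(\bar L-\kappa+\frac{4B\kappa}{M-1}\Big)+2\epsilon
\le\frac{\bar L}n+2\epsilon. \tag{11}
$$

*Step 4: A random arrangement.* Now fill the cells $(t,i,b)$ from $D$ by a uniformly random injection of cells into indices. Then $\mathbb E\bar L=\bar L_n(D)$.

Choose a cell $(t,i,b)$ uniformly and independently. The index $j$ placed there is uniform on $\{1,\dots,N\}$. Given $j$, the cell, and $U_{t,i}=1-b$, the table $A$ is a uniform sample without replacement from $D\setminus j$. Given $j$ alone, the row $t$ is still uniform.

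It follows that the conditional expectation inside the logarithm in (11), averaged over the arrangement and the cell given $j$, equals $\bar q_{D\setminus j}(y_j\mid x_j)$. Jensen's inequality now gives

$$
\frac1N\sum_j-\log\bar q_{D\setminus j}(y_j\mid x_j)\le\frac{\bar L_n(D)}n+2\epsilon. \tag{12}
$$

*Step 5: Sampling.* Put $T_1=\lceil n\beta^2/(2\epsilon)\rceil$ and $T_2=\lceil K/\epsilon\rceil$. Whenever a label is to be drawn from (3), replace (2) by an average over $T_1$ fresh independent completions. Use the same completions for all $K$ candidate labels.

Write $V(y)$ and $\hat V(y)$ for the exact and estimated values. The difference $\hat V(y)-\hat V(y')$ is an unbiased average of $T_1$ independent variables in $[-\beta,\beta]$. By Jensen's inequality and Hoeffding's lemma, the probability of drawing $y$ is

$$
\mathbb E\,\frac1{\sum_{y'}e^{\hat V(y)-\hat V(y')}}
\ge\frac1{\sum_{y'}\mathbb E\,e^{\hat V(y)-\hat V(y')}}
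\ge\frac{e^{-\beta^2/(2T_1)}}{\sum_{y'}e^{V(y)-V(y')}}. \tag{13}
$$

A *trial* at the input $x$ returns a uniform label with probability $\epsilon$. Otherwise it draws a table and a row $t$, performs $t-1$ steps of the sweep, and draws a label for $x$ from the estimate of $q_t$. A trial makes at most $n$ draws of the form (13). Multiplying along each sequence of draws and summing shows that its output law satisfies

$$
p(y)\ge e^{-\epsilon}\,\bar q_S(y\mid x).
$$

The learner performs $T_2$ independent trials. If the label $y$ occurs $c_y$ times, it outputs

$$
\hat q_S(y\mid x)=\frac{c_y+1}{T_2+K}.
$$

Since $c_y$ is binomial, $\mathbb E[1/(c_y+1)]\le1/((T_2+1)p(y))$. Thus

$$
\mathbb E[-\log\hat q_S(y\mid x)]
\le-\log p(y)+\log\frac{T_2+K}{T_2+1}
\le-\log\bar q_S(y\mid x)+2\epsilon.
$$

Together with (12) and $\gamma=4\epsilon$, this proves (5). The number of oracle calls is at most $nKT_1T_2=O(K^2n^2\beta^2/\gamma^2)$. ∎

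### A.2 Proof of Lemma 4.2

Put $\lambda=1/(2B)$. We first show that

$$
\phi(g):=g^\lambda+e^{\lambda(1-g)}\le2\qquad\text{for }0<g\le e^B. \tag{14}
$$

The derivative $\phi'(g)$ has the sign of $\psi(g)=\lambda(g-1)-(1-\lambda)\log g$. This function is convex, with $\psi(1)=0$ and $\psi'(1)=2\lambda-1<0$. Hence $\phi$ increases on $(0,1]$, then decreases, and then increases again. It is therefore enough to check $g=1$ and $g=e^B$.

We have $\phi(1)=2$. Since $(e^B-1)/(2B)\ge3/2$ for $B\ge2$, we also have $\phi(e^B)\le e^{1/2}+e^{-3/2}<2$. This proves (14).

Now let $g(\omega)=f(\omega)/\mathbb E[f(\Omega)\mid U=0]$. Then $0<g\le e^B$ and $\mathbb E[g\mid U=0]=1$. By (14), the numbers

$$
s(1\mid\omega)=\tfrac12g(\omega)^\lambda,\qquad
s(0\mid\omega)=\tfrac12e^{\lambda(1-g(\omega))}
$$

sum to at most one. Gibbs' inequality gives

$$
H(U\mid\Omega)\le\mathbb E[-\log s(U\mid\Omega)]
=\log2-\frac\lambda2\,\mathbb E[\log g\mid U=1].
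$$

Thus $\mathbb E[\log g\mid U=1]\le(2/\lambda)I(U;\Omega)=4B\,I(U;\Omega)$, which is the claim. ∎

### A.3 Proofs of Corollaries 5.1 and 5.2 and Remark 5.3

*Corollary 5.1.* Let $D$ consist of $S$ and one further independent example. The learner is invariant in distribution under reordering its training set. Hence $\mathbb E\,\mathrm{LOO}(D)=\mathbb E\,\mathcal R(\hat q_S)$. Also $\mathbb E\bar L_n(D)=\mathbb E_{P^n}L$. Take expectations in (5). ∎

*Corollary 5.2.* The function $L=F+\log\mathcal S(x^n)$ is nonnegative and satisfies (1). By Remark 4.3, the learner can be run using $F$ alone.

Since $0\le F\le n\log K+1$, the sensitivity is at most $n\log K+1$. If all $f\ge e^{-c}$, it is at most $c+1$, and necessarily $\log K\le c$. Finally,

$$
\mathbb EL\le n\inf_{f}\mathcal R(f)+1+\mathbb E\log\mathcal S(X^n).
$$

Apply Corollary 5.1 with $\gamma=1/n$. ∎

*Remark 5.3.* Let $\sigma$ be the logistic function. The conditions $\sigma(\langle\theta,x_i\rangle)\ge h/n$, for $i\le n$ and $1\le h<n$, define at most $n^2$ halfspaces in $\theta\in\mathbb R^d$. They have at most $(n^2+1)^d$ membership patterns. Within one pattern, each predicted probability varies by at most $1/n$. Hence

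$$
\mathcal S(x^n)\le(n^2+1)^d(1+1/n)^n\le e\,(n^2+1)^d.
$$

Taking $n$ of order $m/\log m$ gives the stated rate.

It remains to implement the oracle. Use labels $\pm1$, and choose a parameter whose loss is within $1/4$ of the infimum. Its margins $u_i=y_i\langle\theta,x_i\rangle$ are at least $-n-1$. Round $\min\{u_i,8n\}$ down to a multiple $c_i$ of $1/(8n)$. Replacing each $u_i$ by $c_i$ increases the total loss by at most $1/4$.

The rational system $y_i\langle\theta,x_i\rangle\ge c_i$ is feasible, so it has a solution of polynomial bit length [21]. The infimum is thus approximated within $1/2$ on a ball whose radius has polynomial bit length. The ellipsoid method minimizes the convex loss on that ball to within a further $1/2$ in polynomial time. ∎

### A.4 Proof of Theorem 5.4

Predict the $j$th label uniformly when $j<2M$. Otherwise, apply Theorem 4.1 to the preceding examples, with $\gamma=1/N$ and the code $L_n$ for $n=\lfloor j/(2M)\rfloor$. Our choice of $M$ satisfies the hypothesis of that theorem.

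The first $j$ examples form a uniform subset of $D$, and the last of them is uniform within that subset. For $j\ge2M$, the expected loss at step $j$ is therefore the expected leave-one-out loss on the subset. By (5), it is at most

$$
\frac{\bar L_n(D)}n+\frac1N=\frac{\hat L}N+\frac{R_n}n+\frac1N.
$$

Each value of $n$ is used at most $2M$ times. The initial steps cost at most $2M\log K$ in total. Summing and using $\hat L\ge0$ gives (6). ∎

### A.5 Proof of Proposition 6.1

Take a field of size $2^b\ge100n^3(n+1)^2$, with $b=O(\log n)$. For each polynomial $f$ of degree less than $n^2$, define a distribution as follows. Draw $u,v_1,\dots,v_n$ independently and uniformly from the field. The input is

$$
\big(u,(v_1,f(v_1)),\dots,(v_n,f(v_n))\big),
$$

and the label is the first bit of $f(u)$.

Among at most $n$ examples, the probability that two evaluation points coincide is at most $1/(200n)$. If there is no collision, $n$ inputs determine $f$ by interpolation. The encoder sends one flag bit when interpolation recovers all the labels. Otherwise it sends the other flag bit followed by the raw labels. The expected length is at most two bits.

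Now draw $f$ uniformly. A test example together with at most $n-2$ training examples involves at most $(n-1)(n+1)<n^2$ evaluation points. When these points are distinct, the values of $f$ at them are independent and uniform. The test label is then a fair bit independent of everything the learner sees.

The expected risk, averaged over $f$, is therefore at least $(1-1/(200n))\log2\ge0.99\log2$. The same bound holds for some fixed $f$. ∎

### A.6 Proof of Theorem 6.2

Choose a random RSA modulus $r$ and a uniform $a\in\mathbb Z_r^*$. An example from $P$ has input $(r,a,e)$, where $e$ is a random $(k+1)$-bit prime, and label $a^{1/e}\bmod r$. Such a prime exceeds $|\mathbb Z_r^*|$, so the root exists and is unique.

*Step 1: Compression.* Let $e_1,\dots,e_s$ be the distinct exponents in the sample, with labels $y_1,\dots,y_s$, and put $E=\prod_i e_i$. The extended Euclidean algorithm gives integers $c_i$ with $\sum_i c_iE/e_i=1$. The encoder computes

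$$
w=\prod_i y_i^{c_i}\bmod r.
$$

It checks that every label with exponent $e_i$ equals $w^{E/e_i}\bmod r$. If so, it sends a flag bit and $w$. If any operation or check fails, it sends the other flag bit and the raw labels. This is a prefix code given the inputs, and encoding and decoding take polynomial time.

On data from $P$, let $\omega$ be the unique $E$th root of $a$. Then $y_i=\omega^{E/e_i}$, so $w=\omega$. All checks succeed, and the length is $k+1$ bits.

*Step 2: Hardness of prediction.* Suppose that a learner uses $m=\mathrm{poly}(k)$ examples. Given an RSA challenge $(r,e,v)$, draw independent random $(k+1)$-bit primes $e_1,\dots,e_m$, and set

$$
E=\prod_i e_i,\qquad a=v^E,\qquad y_i=v^{E/e_i}\pmod r.
$$

Exponentiation by $E$ permutes $\mathbb Z_r^*$. Hence $a$ is uniform and independent of the exponents. The examples $((r,a,e_i),y_i)$ and the test input $(r,a,e)$ thus have exactly the required distribution.

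Except with negligible probability, $e$ differs from every $e_i$. We can then compute integers $c,c'$ with $ce+c'E=1$. If the learner returns the correct label $y$, then $y^e=v^E$, and

$$
(v^cy^{c'})^e=v^{ce+c'E}=v\pmod r.
$$

This solves the challenge. The learner's success probability is therefore negligible. ∎
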